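# Range-Free Tri-level Robust Preference Learning from Repeated Labels: An Algorithm and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Tri-level robust preference optimization guards against shifts in group weights, in prompts, and in the preferences themselves. Its existing guarantee concerns a surrogate loss and deteriorates exponentially with the range of the rewards. We determine how accurately deployment preferences can be learned in polynomial time when this range is unrestricted.

In our setting, deployment preferences follow a $d$-dimensional linear Bradley–Terry model, and training preferences differ from it by at most $\rho$ on every comparison. Group weights may change arbitrarily, prompt densities may grow by a factor $\Lambda$, and each training comparison has $r$ independent labels. We give an algorithm that returns one linear model with worst-case error $O(\rho\Lambda^{1/r})$. It uses $\widetilde O(d^2(C/\rho)^{3r})$ comparisons per group, runs in time polynomial in its input, and needs no norm, margin or covariance assumption.

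Under the planted CSP conjecture of Feldman, Perkins and Vempala, no polynomial-time learner improves on $\min\{1,\rho\Lambda^{1/r}\}$ by more than an absolute constant factor, whatever its polynomial sample size. With unlimited computation, one label per comparison already gives error $O(\rho)$.

## 1 Introduction

Direct Preference Optimization (DPO) fits a Bradley–Terry model to pairwise comparisons (Rafailov et al., 2023). Jian and Yang (2026) observe that deployment can differ from training at three levels. **First**, the group proportions can change. **Second**, the prompts within a group can change. **Third**, the preference on each comparison can change. Their method, TPO, minimizes a DPO loss robustified at all three levels.

Their theorem shows that the empirical minimizer of this loss approaches its population minimizer. It assumes covariance coverage, and its constant is exponential in a bound on the reward margins. This leaves open the question behind the method: *how well can an efficient learner recover the deployment preferences when all three shifts occur?* Large margins matter here, because they describe the comparisons on which nearly everyone agrees.

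We answer this question for linear rewards and prompt shifts of bounded density ratio. The answer is governed by the number of annotators per comparison (Table 1). Our contributions are as follows.

- **A range-free algorithm.** Suppose training preferences are pointwise within $\rho$ of a linear Bradley–Terry model. From $r$ labels per comparison, we recover that model to $L_r$ error $O(\rho)$ in every group at once. For fixed $r$ the algorithm runs in polynomial time, for every feature distribution and every reward vector. To our knowledge this is new even for one label, one group and no prompt shift. For odd $r$ it applies to every continuous monotone link.

- **A matching lower bound.** Under the planted CSP conjecture, we show that the resulting error tail, $(O(\rho)/h)^r$ at height $h$, is optimal among polynomial-time learners. More comparisons do not help, and neither does knowing the feature distribution. For statistical query learners the bound is unconditional.

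- **The computational cost of each level.** Under the same conjecture, the optimal polynomial-time error is $\Theta(\min\{1,\rho\Lambda^{1/r}\})$, while the statistical optimum is $\Theta(\rho)$. The group level adds no error. The prompt and preference levels multiply, and about $\log\Lambda$ annotators per comparison remove this interaction.

**Table 1.** Worst-case deployment error in the model of Section 3.1. The constants $c,C$ are absolute.

| Learner | Labels per comparison | Error |
|---|---|---|
| DPO, or TPO with any radii (Proposition 1) | any | $\ge1/5$, even for small $\rho$ and $\Lambda=1$ |
| Exhaustive search (Proposition 2) | $1$ | $\le3\rho$ |
| **Algorithm 1** (Theorem 1) | $r$ | $\le C\rho\Lambda^{1/r}$ |
| Any polynomial-time learner, under Assumption 1 (Corollary 1) | $r$ | $\ge c\min\{1,\rho\Lambda^{1/r}\}$ |

## 2 Preliminaries

**Notation.** A comparison $U=(X,Y_1,Y_2)$ consists of a prompt and two responses. Its feature vector is $z=\phi(X,Y_1)-\phi(X,Y_2)\in\mathbb Q^d$. A label $S\in\{0,1\}$ equals $1$ when $Y_1$ is preferred. We write $p_\theta(z)=\sigma(\langle\theta,z\rangle)$, where $\sigma$ is the logistic link unless stated otherwise. The letter $C$ denotes an absolute constant that may change between occurrences.

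**Direct Preference Optimization.** For a log-linear policy, the DPO margin is linear in $z$. We reparametrize it as $\langle\theta,z\rangle$, so the reference policy is $\theta=0$ and every $\theta$ defines a policy. The DPO risk is
$$\mathcal R(\theta)=\mathbb E\log\bigl(1+e^{-(2S-1)\langle\theta,z\rangle}\bigr).$$

**Planted constraint satisfaction.** Let $\mu$ be a non-uniform distribution on $\{\pm1\}^k$. Its *complexity* $\kappa$ is the smallest size of a nonempty set on which it has a nonzero Fourier coefficient. Given $\zeta\in\{\pm1\}^N$, a *planted clause* is drawn as follows. Choose distinct uniform indices $i_1,\dots,i_k\in[N]$, draw $w\sim\mu$, and reveal the indices together with the signs $e_l=w_l\zeta_{i_l}$. A *null clause* has uniform signs instead.

**Assumption 1** (Feldman et al., 2018, Conjecture 1.5). *Fix $\mu$ with full support and complexity $\kappa$. A polynomial-time algorithm that distinguishes planted from null clauses with probability $2/3$, for every $\zeta$, needs $\widetilde\Omega(N^{\kappa/2})$ clauses.*

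Only the lower bound uses this assumption.

## 3 Method

### 3.1 Hierarchical Shifts and Deployment Error

For each group $g\in[m]$, we draw $n$ independent comparisons $U\sim P_g$. Given $U$, its labels $S_1,\dots,S_r$ are independent Bernoulli variables with mean $p_g(U)$. The learner observes the group, the features and the labels.

**Preference level.** The deployment preference is a linear model lying in the rectangular label-flip ball around the training preference.

**Assumption 2.** *For a known rational $\rho>0$ and some $\theta^\star\in\mathbb R^d$, the function $p^\star=p_{\theta^\star}$ satisfies $|p_g(U)-p^\star(z)|\le\rho$ almost surely in every group.*

The discrepancy may depend on the whole comparison and may be adversarial.

**Prompt and group levels.** Let $\mathcal U$ consist of all mixtures $\sum_g\omega_gQ_g$ with arbitrary weights $\omega$. Each $Q_g$ has prompt marginal $Q_g^X\le\Lambda P_g^X$ and the same response kernel as $P_g$. This is the hierarchical set of Jian and Yang (2026), with a density-ratio constraint as the prompt discrepancy.

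We evaluate a predictor $\widehat p$ by its worst-case error and by its worst-case rate of misranking decisive comparisons:
$$\mathcal E(\widehat p)=\sup_{Q\in\mathcal U}\mathbb E_Q|\widehat p-p^\star|,$$
$$\mathcal M(\widehat p)=\sup_{Q\in\mathcal U}Q\bigl(\{\widehat p\ge\tfrac12,\ p^\star\le\tfrac13\}\cup\{\widehat p<\tfrac12,\ p^\star\ge\tfrac23\}\bigr).$$

### 3.2 Robust Losses and Exhaustive Search

Robustifying the DPO loss does not control $\mathcal E$ when rewards are large.

**Proposition 1** (Robust DPO losses). *For every $\rho\le1/20$ there is an instance with $d=m=\Lambda=1$ and the following property. If $\mathcal J\ge\mathcal R$ and $\mathcal J(0)=\log2$, then every minimizer $\theta$ of $\mathcal J$ has $\mathcal E(p_\theta)\ge1/5$. The proof is in Appendix A.1.*

This covers the population TPO objective for all radii, after subtracting its constant penalty term. The failure is not statistical, as the following adaptation of Amortila et al. (2024) shows.

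**Proposition 2** (Unlimited computation). *Under Assumption 2, with $r=1$ and $n\ge C\Lambda^2\rho^{-4}(d+\log(m/\delta))$, some estimator has $\mathcal E\le3\rho$ with probability $1-\delta$. The proof is in Appendix A.2.*

### 3.3 Finite-Sample and Computational Guarantees

The algorithm accesses a nondecreasing link $\sigma:\mathbb R\to[0,1]$ through a *table*. This is a nondecreasing step function $q:\mathbb R\to[0,1]$ with rational breakpoints and values, such that $\sigma$ is within $\rho/4$ of the value of each step on the closure of that step. Every continuous link has a table with $O(1/\rho)$ steps, and for the logistic link it is computable in polynomial time. Let $b$ bound the bit length of $\rho$, of the table, and of each feature coordinate.

**Theorem 1** (Range-free learning). *Suppose Assumption 2 holds. Let either $\sigma$ be logistic and $r\ge1$, or $\sigma$ be any link with a given table and $r$ be odd. If*
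$$n\ge(C/\rho)^{3r}\,d\,\bigl(d\log(nb)+\log(m/\delta)\bigr),$$
*then Algorithm 1 runs in time $\mathrm{poly}(n,m,b)$ and, with probability $1-\delta$, returns $\widehat\theta$ with*
$$\max_{g\in[m]}\ \|p_{\widehat\theta}-p^\star\|_{L_r(P_g)}\le C\rho .$$
*Consequently $\mathcal E(p_{\widehat\theta})\le C\rho\Lambda^{1/r}$ and $\mathcal M(p_{\widehat\theta})\le\Lambda(C\rho)^r$ for all $\Lambda\ge1$ simultaneously. The proof is in Appendix A.5.*

Neither the sample size nor the running time depends on $\|\theta^\star\|$. By Markov's inequality, errors larger than $h$ occur with probability at most $(C\rho/h)^r$. The next theorem shows that this tail is optimal at every height.

In the lower bound, $r,\rho,h,\Lambda$ are fixed and $d\to\infty$. The learner may output any predictor that can be evaluated in polynomial time.

**Theorem 2** (Lower bound). *Suppose Assumption 1 holds and $\sigma$ is logistic. Fix $r\ge1$ and rationals $0<2\rho\le h\le8/9$. No polynomial-time learner outputs, with probability $3/4$ on every instance satisfying Assumption 2, a predictor $\widehat y(z)\in\{0,1\}$ with*
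$$P(\widehat y=1,\ p^\star\le\rho)+P\bigl(\widehat y=0,\ p^\star\ge\tfrac{3h}4\bigr)\le\frac1{16}\Bigl(\frac{\rho}{11h}\Bigr)^r.\tag{1}$$
*This holds even with one group, one response pair per prompt, and a known feature distribution on $\{0,\pm1\}^d$. It holds without Assumption 1 for learners that make polynomially many statistical queries of inverse-polynomial tolerance. The proof is in Appendix A.6.*

**Corollary 1** (The polynomial-time limit). *Suppose Assumption 1 holds, $\sigma$ is logistic and $\rho\le1/3$. Over instances satisfying Assumption 2, the best guarantee that a polynomial-time learner can give with probability $3/4$ is*
$$\mathcal E=\Theta\bigl(\min\{1,\rho\Lambda^{1/r}\}\bigr),$$
*with absolute constants. The best guarantee on $\mathcal M$ lies between $\min\{1,\Lambda(c\rho)^r\}$ and $\min\{1,\Lambda(C\rho)^r\}$, for an absolute $c>0$. The proof is in Appendix A.7.*

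**Remark.** With one label, the shift $\Lambda$ multiplies the preference error in full. With two labels it enters as $\sqrt\Lambda$, and with $\lceil\log\Lambda\rceil$ labels it contributes only a constant factor. In the hard instances the reward range depends on the exponent of the learner's running time, but not on $d$.

## 4 Implementation Algorithm

The algorithm is a cutting-plane method. At any inaccurate $\theta$, it finds a halfspace through $\theta$ that contains a fixed ball of accurate parameters. We assume $\rho\le1/100$, since otherwise Theorem 1 is trivial.

### 4.1 Preference-Level Scores

The DPO gradient lets one wrong label on a large-margin comparison outweigh all other data. We instead measure each margin in a local unit, and we offset the residual so that distant errors always push in the correct direction.

For a margin $f\in\mathbb R$, define a length $\ell_0$ and an orientation $\varsigma\in\{\pm1\}$ as follows.

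- **Odd $r$.** Let $\ell_\pm$ be the distance from $f$ to $\{a:\pm(q(a)-q(f))\ge16\rho\}$, which is infinite if the set is empty. Put $\ell_0=\min\{\ell_+,\ell_-\}$, and put $\varsigma=+1$ exactly when $\ell_+\le\ell_-$.
- **Even $r$.** Put $\ell_0=1+(|f|-\lceil\log(1/\rho)\rceil)_+$, and put $\varsigma=+1$ exactly when $f\le0$.

Let $\ell(f)$ be $\ell_0$ rounded up to a power of two, with $1/\infty=0$. With $c=q(f)+4\varsigma\rho$, define
$$H_f(p)=\begin{cases}(p-c)^r,&r\text{ odd},\\ (p-c)^{r-1}(p+c),&r\text{ even},\ \varsigma=+1,\\ (p-c)^{r-1}(2-p-c),&r\text{ even},\ \varsigma=-1.\end{cases}$$
Substituting a different label for $p$ in each linear factor gives an unbiased estimator $\widehat H_f$ with $|\widehat H_f|\le3^r$.

**Lemma 1** (Pointwise separation). *There is an absolute $C_0\ge1$ with the following property, in both cases of Theorem 1. Let $f,f^\circ\in\mathbb R$ and $p\in[0,1]$ satisfy $|p-\sigma(f^\circ)|\le2\rho$. Put $t=\sigma(f^\circ)-\sigma(f)$ and $u=(f^\circ-f)/\ell(f)$. Then*
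$$H_f(p)\,u\ \ge\ C_0^{-r}\bigl(|t|^r+\rho^r|u|\bigr)-(C_0\rho)^r.$$
*The proof is in Appendix A.3.*

The term $|t|^r$ detects error. The term $\rho^r|u|$ will absorb label noise, however large $u$ is.

### 4.2 Reweighting the Comparisons

To keep a few comparisons from carrying that noise, we cap their leverage, following Cohen et al. (2015). Let $B=\mathrm{poly}(d,b)$ be the search bound fixed in Appendix A.5.

**Lemma 2** (Leverage capping). *Given rational $x_1,\dots,x_n\in\mathbb R^d$ and $\alpha\in(0,1)$, a deterministic algorithm finds $\nu\in(0,1]^n$ in time polynomial in the input length, $B$ and $1/\alpha$, with two properties. At most $4d/\alpha$ entries of $\nu$ differ from $1$. For every $\|v\|_2\le2^{B+1}$, the vector $a=(\nu_i\langle x_i,v\rangle)_i$ satisfies*
$$\|a\|_2\le1+\sqrt{2\alpha}\,\|a\|_1.$$
*The proof is in Appendix A.4.*

For a parameter $\theta$ and a group $g$, put $f_i=\langle\theta,z_i\rangle$ and $x_i=z_i/\ell(f_i)$, where $i$ ranges over that group's sample. Apply Lemma 2 with $\alpha=4d/(n\rho^r)$ and define the *cut*
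$$\gamma_g(\theta)=\sum_i\nu_i\,\widehat H_{f_i}\,x_i .$$

### 4.3 Optimization Algorithm

A group's cut is guaranteed to be valid only when $\theta$ is inaccurate on that group, so we need a test for inaccuracy. We first build, for each group, a list $\mathcal L_g$ that contains an accurate parameter. We then compare $\theta$ with this list:
$$\mathrm{score}_g(\theta)=\max_{\theta'\in\mathcal L_g}\frac1n\sum_i\prod_{l=1}^r\bigl[\varepsilon_i(S_{il}-q_i)\bigr].$$
Here $q_i=q(\langle\theta,z_i\rangle)$ and $q'_i=q(\langle\theta',z_i\rangle)$. The sign $\varepsilon_i$ is $+1$ if $q_i'\ge q_i$ and $-1$ otherwise. Put $C_1=3C_0^2+2$.

> **Algorithm 1: Range-free tri-level learning**
>
> 1. For each group $g$, run the ellipsoid method on $\{\|\theta\|_2\le2^B\}$, answering every query $\theta$ with $\gamma_g(\theta)$. Let $\mathcal L_g$ be the list of queries.
> 2. Run the ellipsoid method once more. At a query $\theta$:
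>    - if some group has $\mathrm{score}_g(\theta)>((C_1+3)\rho)^r$, answer with that group's cut $\gamma_g(\theta)$;
>    - otherwise, **return** $\theta$.

## 5 Related Work

**Robust Preference Optimization.** Group-robust and Wasserstein-robust versions of DPO were proposed by Ramesh et al. (2024) and Xu et al. (2025). Li et al. (2026) study pointwise preference ambiguity, and Jian and Yang (2026) combine all three levels. Amortila et al. (2024) show that least squares amplifies pointwise misspecification under covariate shift. They give an inefficient estimator that avoids this and ask about the computational cost of doing so. Corollary 1 determines that cost for Bradley–Terry models, under Assumption 1.

**Learning with Bounded Noise.** When $p^\star$ is zero or one, Assumption 2 becomes Massart noise. Diakonikolas et al. (2019) learn halfspaces in that model to error $\rho+\epsilon$. Chen et al. (2020) do so properly, using cutting planes and gradients rescaled by the margin, and our algorithm builds on these two ideas. They also give classification guarantees for misspecified generalized linear models with a Lipschitz link and bounded norms. Such bounds are likewise needed by Kakade et al. (2011) for estimating probabilities. Theorem 1 estimates probabilities without them and controls higher moments of the error.

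Controlling influential points in noisy halfspace learning goes back to Blum et al. (1998); see also Diakonikolas et al. (2021). Our score is a higher-moment version of minimum-distance selection (Yatracos, 1985). Proposition 1 is in the spirit of Long and Servedio (2010).

**Hardness and Repeated Labels.** For one label and constant height, lower bounds of the type in Theorem 2 are known for Massart halfspaces. They hold for statistical queries (Diakonikolas and Kane, 2022; Nasser and Tiegel, 2022) and under subexponential hardness of learning with errors (Diakonikolas et al., 2022). We borrow their strategy of lifting a polynomial to a linear function, and Daniely's (2016) use of low-degree polynomials that compute parity on typical inputs. Our construction hides errors of every height from any fixed number of annotators.

Awasthi et al. (2017) show that repeated labels make crowdsourced PAC learning efficient when some annotators are perfect. Aiyer and Shao (2026) study the repetitions needed to rank models under heterogeneous users.

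## 6 Conclusion

For linear Bradley–Terry preferences with unrestricted rewards and density-ratio prompt shift, tri-level robust learning admits error $O(\rho\Lambda^{1/r})$ in polynomial time for each fixed $r$. Under the planted CSP conjecture this is optimal. In this model, collecting polynomially more comparisons cannot replace asking more annotators about each one.

## Appendix A. Proofs

We use one standard uniform bound. For a nondecreasing link, $\{p_\theta\}$ is a VC-subgraph class of dimension $O(d)$. Consider a bounded function of an observation and of $(p_\theta(z),p_{\theta'}(z))$ that is $L$-Lipschitz in the last two arguments. With probability $1-\delta$, its empirical and population means differ by at most
$$C(1+L)\sqrt{(d+\log(m/\delta))/n},\tag{2}$$
uniformly over $\theta,\theta'$ and groups. This follows from the entropy integral and bounded differences (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14).

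### A.1 Proof of Proposition 1

Let $z$ be uniform on $\{1,K\}$ with $K=\lceil100/\rho\rceil$. Take $\theta^\star=\log(1/\rho)$ and training preference $1-\rho$ at both points. Since $p^\star\in[1-\rho,1]$, Assumption 2 holds.

For $\theta>0$, the event $\{z=K,S=0\}$ gives $\mathcal R(\theta)\ge\rho K\theta/2\ge50\,\theta$. A minimizer of $\mathcal J$ has $\mathcal R(\theta)\le\log2$, so $\theta\le0.014$ and $p_\theta(1)\le0.504$. Its error is at least $(0.95-0.504)/2>1/5$. ∎

### A.2 Proof of Proposition 2

Let $T(t)=\operatorname{sign}(t)(|t|-2\rho)_+$, and define
$$\Phi_g(\theta,\theta')=\mathbb E_{P_g}\bigl[(S-p_\theta)\,T(p_{\theta'}-p_\theta)-\rho\,|T(p_{\theta'}-p_\theta)|\bigr].$$
Assumption 2 gives $\Phi_g(\theta^\star,\theta')\le0$ for all $\theta'$. It also gives $\Phi_g(\theta,\theta^\star)\ge\mathbb E_{P_g}T(p^\star-p_\theta)^2$.

Let $\epsilon_n$ be the bound (2) for this class. Choose $\widehat\theta$ to minimize the empirical version of $\max_g\sup_{\theta'}\Phi_g(\theta,\theta')$ to within $\epsilon_n$. Then $\mathbb E_{P_g}T(p^\star-p_{\widehat\theta})^2\le3\epsilon_n$ for all $g$. By Cauchy–Schwarz,
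$$\mathcal E\le2\rho+\sqrt{3\Lambda\epsilon_n}\le3\rho.\qquad∎$$

### A.3 Proof of Lemma 1

The construction is symmetric under $(f,f^\circ,p)\mapsto(-f,-f^\circ,1-p)$ together with reflection of the link and table. We may therefore take $\varsigma=+1$. Write $s=\sigma(f)$ and $\Delta=f^\circ-f$. Then
$$t-7\rho\le p-c\le t-\rho .$$

Call the configuration *outer* if $\Delta\le0$ or $t\ge15\rho$, and *inner* otherwise. In the outer case, $(p-c)\Delta\ge0$ and $|p-c|\ge(|t|+\rho)/2$. In the inner case, $0\le t<15\rho$ and $|p-c|\le14\rho$.

Let $W=|p-c|$ for odd $r$, and $W=p+c$ for even $r$. Then $|H_f(p)u|=|p-c|^{r-1}W|u|$, and $H_f(p)u\ge0$ in the outer case. We claim:

1. In the outer case, $W\ge\rho/2$.
2. If $|t|\ge17\rho$, then $W|u|\ge|t|/C$.
3. In the inner case, $|u|\le C$ and $W|u|\le C\rho$.

These claims imply the lemma. In the outer case, claims 1 and 2 give
$$H_f(p)u\ge2^{-r}\rho^r|u|\qquad\text{and}\qquad H_f(p)u\ge2^{-r}C^{-1}\bigl(|t|^r-(17\rho)^r\bigr),$$
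and we average the two bounds. In the inner case, claim 3 gives $H_f(p)u\ge-C14^r\rho^r$, while $|t|^r+\rho^r|u|\le(15^r+C)\rho^r$. A large absolute $C_0$ covers both cases.

**Odd $r$.** Claim 1 is immediate. If $|t|\ge17\rho$, then $|q(f^\circ)-q(f)|\ge16\rho$. Hence $|\Delta|\ge\ell_0$ and $|u|\ge1/2$, which gives claim 2.

Every $a$ with $q(a)\ge q(f)+16\rho$ satisfies $\sigma(a)>s+15\rho$. In the inner case all such $a$ exceed $f^\circ$, so $\Delta\le\ell_+=\ell_0$. Thus $|u|\le1$, which gives claim 3.

**Even $r$.** Here $f\le0$, so $s\le1/2$. Let $\psi(x)=(1+1/x)\log(1+x)$. This function is increasing and is within absolute factors of $1+(\log x)_+$. Since $1/s=1+e^{|f|}$, we obtain
$$C^{-1}\psi(\rho/s)\le\ell(f)\le C\psi(\rho/s).$$

We have $W\ge2s+t+\rho$ and $t\ge-s$. Hence $W\ge\rho$, which is claim 1, and $W\ge(s+|t|)/2$. Moreover,
$$\Delta=\log\frac{s+t}{s}+\log\frac{1-s}{1-s-t},$$
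and both terms have the sign of $t$. So $|\Delta|\ge\log(1+|t|/s)$. For $|t|\ge\rho$ this yields
$$W|\Delta|\ge\tfrac12|t|\,\psi(|t|/s)\ge\tfrac12|t|\,\psi(\rho/s),$$
which gives claim 2.

In the inner case $1-s-t\ge0.35$. Using $\log(1+\rho/s)\ge\rho$, we get
$$\Delta\le15\log(1+\rho/s)+45\rho\le60\log(1+\rho/s)=60\,\psi(\rho/s)\frac{\rho}{s+\rho}.$$
Thus $|u|\le C\rho/(s+\rho)$. Since $W\le22(s+\rho)$, claim 3 follows. ∎

### A.4 Proof of Lemma 2

Start with $\nu_i=1$ for all $i$, and define
$$A=4^{-B-1}I+\sum_i\nu_i^2x_ix_i^\top,\qquad\lambda_i=\nu_i^2x_i^\top A^{-1}x_i .$$
While some $\lambda_i>\alpha$, halve $\nu_i$ for the first such $i$. Each step multiplies $\det A$ by at most $1-3\alpha/4$, and $\det A\ge4^{-(B+1)d}$ throughout. The procedure therefore stops after polynomially many steps.

The matrix $A$ only decreases in the positive semidefinite order. So halving $\nu_i$ leaves $\lambda_i>\alpha/4$ and does not decrease any other $\lambda_j$. Every modified index therefore ends with $\lambda_i>\alpha/4$. Since $\sum_i\lambda_i\le d$, there are at most $4d/\alpha$ such indices.

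At termination, Cauchy–Schwarz gives $a_i^2\le\alpha\,v^\top Av\le\alpha(\|a\|_2^2+1)$. If $\|a\|_2\ge1$, then
$$\|a\|_2^2\le\|a\|_\infty\|a\|_1\le\sqrt{2\alpha}\,\|a\|_2\|a\|_1 .$$
This proves the stated bound. ∎

### A.5 Proof of Theorem 1

We use two facts from Grötschel et al. (1988, Chapter 3).

- There is $B=\mathrm{poly}(d,b)$ such that every nonempty open polyhedron with $b$-bit coefficients contains a ball of radius $2^{-B}$ inside $\{\|\theta\|_2\le2^B\}$.
- The central-cut ellipsoid method makes $\mathrm{poly}(d,B)$ queries $\theta$ in this region and runs in polynomial time. If it runs to completion with rational answers $\gamma$, then no such ball lies in all the halfspaces $\{\theta^\circ:\langle\gamma,\theta^\circ-\theta\rangle>0\}$. A zero answer ends the run.

Condition on all sampled comparisons, and write $p_i$ for their training preferences. Let $\|\cdot\|_{r,g}$ be the empirical $L_r$ norm in group $g$. Call $\theta$ *accurate on $g$* if $\|p_\theta-p^\star\|_{r,g}\le C_1\rho$.

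**Step 1: a target ball.** Each $\langle\theta^\star,z_i\rangle$ lies in the interior of the union of at most two adjacent closed steps of the table. On that union $\sigma$ varies by at most $\rho$. Requiring $\langle\theta,z_i\rangle$ to lie in this interior, for all sampled comparisons, defines an open polyhedron containing $\theta^\star$. It contains a ball $\mathcal T$ as above, and every $\theta^\circ\in\mathcal T$ satisfies
$$|p_{\theta^\circ}(z_i)-p^\star(z_i)|\le\rho,\qquad|p_{\theta^\circ}(z_i)-p_i|\le2\rho.\tag{3}$$

**Step 2: concentration.** For $\|\theta\|_2\le2^B$, the margins are at most $2^{\mathrm{poly}(d,b)}$ in absolute value. On each step of the table, $\ell_0$ is either infinite or piecewise linear with boundedly many pieces. It is at least $2^{-\mathrm{poly}(b)}$: for odd $r$, adjacent table values differ by at most $\rho/2$, so a whole step separates $f$ from the sets defining $\ell_\pm$. Hence the triple $(q(f),\varsigma,\ell(f))$ is constant on each of $K=\mathrm{poly}(d,b)$ intervals covering the relevant range.

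Call the list of these triples over a group's sample the *pattern* of $\theta$. It is determined by the signs of at most $nK$ affine functions on $\mathbb R^d$, so there are at most $(CnK)^d$ patterns. Put
$$\mathcal D=d\log(nb)+\log(m/\delta).$$

A pattern determines $x_i$, $\nu_i$ and $H_{f_i}$ without reference to the labels. For a fixed pattern, the variables $\xi_i=\widehat H_{f_i}-H_{f_i}(p_i)$ are independent, centered, and bounded by $2\cdot3^r$. Let $\Pi$ be the orthogonal projection onto $\{(\nu_i\langle x_i,v\rangle)_i:v\in\mathbb R^d\}$.

Apply Hoeffding's inequality over a $1/2$-net of the unit sphere of this space, and take a union bound over patterns and groups. With probability $1-\delta/3$,
$$\|\Pi\xi\|_2\le C^r\sqrt{\mathcal D}\quad\text{for all patterns and groups}.\tag{4}$$

Each average in the definition of the score depends on $\theta,\theta'$ only through their patterns, and its terms lie in $[-1,1]$. Another union bound shows that, with probability $1-\delta/3$, every such average is within $C\sqrt{\mathcal D/n}\le\rho^r$ of its conditional mean
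$$\frac1n\sum_i\bigl(\varepsilon_i(p_i-q_i)\bigr)^r.\tag{5}$$
We work on these two events.

**Step 3: cuts are valid.** Fix a query $\theta$, a group $g$ and $\theta^\circ\in\mathcal T$. Put $a_i=\nu_i\langle x_i,\theta^\circ-\theta\rangle$ and $t=p_{\theta^\circ}-p_\theta$. At most $4d/\alpha=n\rho^r$ weights differ from $1$. By (3) and Lemma 1,
$$\sum_iH_{f_i}(p_i)\,a_i\ge C_0^{-r}\bigl(n\|t\|_{r,g}^r-n\rho^r+\rho^r\|a\|_1\bigr)-n(C_0\rho)^r .$$
By (4), Lemma 2 and the assumption on $n$,
$$|\langle\xi,a\rangle|\le C^r\sqrt{\mathcal D}\Bigl(1+\sqrt{8d/(n\rho^r)}\,\|a\|_1\Bigr)\le n\rho^r+C_0^{-r}\rho^r\|a\|_1 .$$
The terms in $\|a\|_1$ cancel, and therefore
$$\langle\gamma_g(\theta),\theta^\circ-\theta\rangle\ge n\bigl(C_0^{-r}\|t\|_{r,g}^r-3(C_0\rho)^r\bigr).$$

If $\theta$ is not accurate on $g$, then (3) gives $\|t\|_{r,g}>3C_0^2\rho$, so the right side is positive. Such a cut keeps all of $\mathcal T$. By the ellipsoid guarantee, each list $\mathcal L_g$ must contain a parameter accurate on $g$.

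**Step 4: scores are informative.** Put $\tau=((C_1+3)\rho)^r$. If $\theta$ is accurate on $g$, then $\|p-q\|_{r,g}\le(C_1+2)\rho$, and (5) gives $\mathrm{score}_g(\theta)\le\tau$. Every cut in the second stage therefore comes from a group on which the query is inaccurate, and keeps $\mathcal T$. Hence the algorithm returns some $\widehat\theta$, and all its scores are at most $\tau$.

Fix $g$ and an accurate $\theta'\in\mathcal L_g$. For $x\ge0$ and real $y$,
$$(x+y)^r\ge(x/2)^r-2|y|^r,$$
as one sees by separating the cases $x\ge2|y|$ and $x<2|y|$. Apply this to
$$\varepsilon_i(p_i-q_i)=|q_i'-q_i|+\varepsilon_i(p_i-q_i'),$$
with $q_i$ computed from $\widehat\theta$. By (5),
$$2^{-r}\|q-q'\|_{r,g}^r\le\tau+\rho^r+2\|p-q'\|_{r,g}^r\le3\tau .$$
The triangle inequality now gives $\|p_{\widehat\theta}-p^\star\|_{r,g}\le C\rho$.

**Step 5: deployment.** Apply (2) to $|p_\theta-p^\star|^r$. With probability $1-\delta/3$, its population mean exceeds its empirical mean by at most $\rho^r$, for all $\theta$ and $g$. This proves the $L_r$ bound.

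Every $Q\in\mathcal U$ then satisfies $\mathbb E_Q|p_{\widehat\theta}-p^\star|^r\le\Lambda(C\rho)^r$. Jensen's inequality gives the bound on $\mathcal E$. A misranked decisive comparison has error at least $1/6$, so Markov's inequality gives the bound on $\mathcal M$.

Finally, there are $m+1$ ellipsoid runs, and every cut and score is computed exactly in polynomial time. ∎

### A.6 Proof of Theorem 2

Let $\epsilon=2^{-a}$ be the largest power of two not exceeding $(\rho/(11h))^r$. The right side of (1) is then less than $\epsilon/8$. Let $L$ be a large multiple of $4r$, to be chosen below.

We construct preferences on $\{\pm1\}^{aL}$ that have no low-degree correlation with the labels, yet are within $\rho$ of a logistic model of degree $O(\sqrt L)$.

**Step 1: a rare event and an envelope.** Draw $w$ uniformly from $\{\pm1\}^{aL}$ and split it into $a$ blocks of length $L$, with sums $\Sigma_1,\dots,\Sigma_a$. Let $\chi(w)=1$ if every block has product $+1$, and $\chi(w)=0$ otherwise. Then $\mathbb E\chi=\epsilon$, and every monomial of $\chi-\epsilon$ has degree at least $L$. Define
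$$\pi(w)=h\Bigl(1-\frac{\sum_i\Sigma_i^2}{2aL^2}\Bigr)^{L/(4r)}\in(0,h].$$
This polynomial has degree at most $L/(2r)$.

Given $\chi=1$, the bits are pairwise independent, so $\mathbb E[\Sigma_i^2\mid\chi=1]=L$. Bernoulli's inequality gives $\mathbb E[1-\pi/h\mid\chi=1]\le1/8$. By Markov's inequality,
$$\Pr(\chi=1,\ \pi\ge3h/4)\ge\epsilon/2.\tag{6}$$
Also, $\pi\le\rho$ whenever some $|\Sigma_i|$ exceeds $R=\sqrt{8raL\log(h/\rho)}$.

**Step 2: hiding the event from $r$ annotators.** Take the nodes $v_j=\rho(j+1)/(r+1)$ for $j=0,\dots,r$, with Lagrange basis polynomials $\lambda_j$. For $x\in[0,h]$,
$$(r+1)|\lambda_j(x)|\le(r+1)\Bigl(\frac h\rho\Bigr)^r\frac{(r+1)^r}{j!\,(r-j)!}\le\Bigl(\frac{4eh}{\rho}\Bigr)^r\le\frac1\epsilon .$$
Here we used $r+1\le2^r$, $\binom rj\le2^r$ and $(r+1)^r\le e^rr!$.

Define the training preference $p$ as follows. If $\chi=1$, set $p=\pi(w)$. If $\chi=0$, set $p=v_j$ with probability
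$$\frac{1/(r+1)-\epsilon\lambda_j(\pi(w))}{1-\epsilon}.$$
These numbers are nonnegative and sum to one. The choice of $j$ is part of the prompt and is omitted from the features.

For $y\in\{0,1\}^r$, let $G_y(x)=x^{|y|}(1-x)^{r-|y|}$, and let $\overline G_y$ be its average over the nodes. Lagrange interpolation is exact for $G_y$, so the label vector has conditional law
$$\Pr(y\mid w)=\overline G_y+\frac{\chi(w)-\epsilon}{1-\epsilon}\bigl(G_y(\pi(w))-\overline G_y\bigr).$$
The last factor has degree at most $L/2$. Every monomial of the second term therefore has degree at least $L-L/2$.

It follows that $\Pr(y)=\overline G_y$, and that the conditional law $\mu_y$ of $w$ given $y$ has no nonzero Fourier coefficient on a nonempty set of size less than $L/2$. Each $\mu_y$ has full support, because $0<p<1$. By (6) and $3h/4>\rho$, the law $\mu_{(1,\dots,1)}$ is not uniform.

**Step 3: a low-degree reward.** A block's product is determined by its sum. Let $J$ be the set of attainable sums that have product $+1$ and absolute value at most $R$. Let $I$ be a polynomial in $(\Sigma_1,\dots,\Sigma_a)$, of degree at most $a|J|$, that interpolates $\sigma^{-1}(\pi)$ on the grid $J^a$. Set
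$$F=I-M\sum_{i=1}^a\prod_{v\in J}(\Sigma_i-v)^2,$$
with $M$ so large that $\sigma(F)\le\rho$ at every $w$ whose sums lie outside the grid.

On the grid, $\chi=1$ and $\sigma(F)=\pi=p$. Off the grid, either $\chi=0$ or some $|\Sigma_i|>R$, so both $p$ and $\sigma(F)$ lie in $(0,\rho]$. Hence $|p-\sigma(F)|\le\rho$ everywhere. The event in (6) lies on the grid, so
$$\Pr\bigl(\sigma(F)\ge3h/4\bigr)\ge\epsilon/2.\tag{7}$$
The degree of $F$ is at most $D=(a+2)|J|=O(\sqrt L)$, where the constant depends only on $r,\rho,h$.

**Step 4: linear features.** Consider a clause of length $aL$ on $N$ variables, with indices $i_l$ and signs $e_l$. For each $T\subseteq[aL]$ with $|T|\le D$ and each $(j_l)_{l\in T}\in[N]^T$, create the feature
$$\prod_{l\in T}e_l\,\mathbf 1\{i_l=j_l\}.$$
This gives $z\in\{0,\pm1\}^d$ with $d\le(aLN+1)^D$. It is realized by a prompt with one response pair, whose feature vectors are $z$ and $0$.

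For an assignment $\zeta$, give this feature the coefficient $\widehat F(T)\prod_{l\in T}\zeta_{j_l}$, where $\widehat F(T)$ is the Fourier coefficient of $F$. Then $\langle\theta^\star,z\rangle=F(w)$ for $w_l=e_l\zeta_{i_l}$.

**Step 5: the reduction.** Let $\mu=\bigotimes_y\mu_y$. This distribution has full support and complexity $\kappa\ge L/2$. Given an input clause for $\mu$, draw $y$ with probability $\overline G_y$, keep the segment of the clause indexed by $y$, and output its features with labels $y$.

- If the input is planted, the output is a sample from the instance of Steps 2–4.
- If the input is null, the labels are independent of $z$. This instance has $p$ uniform on the nodes. It satisfies Assumption 2 with $p^\star\equiv\rho$, realized by the constant feature $T=\varnothing$.

In both cases $z$ is the feature vector of a uniform clause, so its distribution is known.

Suppose a learner achieves (1) in time $d^j$. Choose $L$ so large that $jD\le L/8-1$, which is possible because $D=O(\sqrt L)$. The learner then uses $o(N^{L/8})$ clauses.

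When it succeeds, $P(\widehat y=1)<\epsilon/8$ in the null case. By (7), $P(\widehat y=1)>3\epsilon/8$ in the planted case. Evaluating $\widehat y$ on a constant number of self-generated uniform clauses distinguishes these cases with error at most $1/20$. The overall success probability exceeds $2/3$. Since $\kappa/2\ge L/4$, this contradicts Assumption 1.

**Step 6: statistical queries.** Feldman et al. (2018, Theorem 1.2) prove unconditionally that distinguishing planted from null clauses requires $\Omega(Q)$ calls to $\mathrm{VSTAT}(N^\kappa/(\log Q)^\kappa)$, for any $Q\ge1$. The oracle $\mathrm{VSTAT}(t)$ answers queries with values in $[0,1]$ to within $t^{-1/2}$.

Taking $\log Q=\sqrt N$ gives an exponential lower bound at tolerance $N^{-L/8}$. Averaging over our choice of $y$ turns a query on $(z,y)$ into one query on the input clause, and the final test uses no data. A learner making $d^j$ queries of tolerance $d^{-j}$ would therefore violate this bound. ∎

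### A.7 Proof of Corollary 1

The upper bounds follow from Theorem 1. For the lower bounds, note that with one response pair per prompt, every event $W$ has some $Q\in\mathcal U$ with $Q(W)=\min\{1,\Lambda P(W)\}$.

**The error $\mathcal E$.** Put $h_0=\min\{8/9,\rho\Lambda^{1/r}/11\}$ and choose a rational $h\in[h_0/2,h_0]$.

Suppose first that $h\ge4\rho$. Set $\widehat y=\mathbf 1\{\widehat p\ge h/2\}$, and let $W$ be the union of the two events in (1). On $W$ we have $|\widehat p-p^\star|\ge h/4$. Thus $\mathcal E<h/64$ would imply
$$P(W)<\frac1{16\Lambda}\le\frac1{16}\Bigl(\frac\rho{11h}\Bigr)^r,$$
which Theorem 2 rules out.

If $h<4\rho$, then $\min\{1,\rho\Lambda^{1/r}\}\le88\rho$, so a lower bound of $\rho$ suffices. Take a constant feature and training preference $1/2$. The two instances $p^\star=1/2\pm\rho$ generate identical data, so no learner has error below $\rho$ on both with probability $3/4$.

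**The misranking rate $\mathcal M$.** Take $h=8/9$ and $\widehat y=\mathbf 1\{\widehat p\ge1/2\}$. Both events in (1) are then misrankings of decisive comparisons. The right side of (1) is at least $(\rho/160)^r$, so Theorem 2 rules out any guarantee $\mathcal M<\min\{1,\Lambda(\rho/160)^r\}$. ∎

## Appendix B. Limitations

First, we assume that the preference ball contains a linear model shared by all groups. Prompt shift is measured by density ratios, so the results do not cover the Wasserstein prompt ball used in TPO's implementation.

Second, the sample size in Theorem 1 is exponential in $r$ and quadratic in $d$, and we do not claim that it is optimal. Links other than the logistic one are covered only for odd $r$. The algorithm has not been evaluated empirically.

Third, the lower bound for general algorithms rests on Assumption 1. Its hard instances use the model's freedom to let training preferences depend on parts of the prompt that the features omit.
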